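\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{assum}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{exm}{Example}[section]
\newcommand{\hS}{\widehat\Sigma}
\newcommand{\tS}{\widetilde\Sigma}
\newcommand{\hP}{\widehat\Pi}
\newcommand{\hw}{\widehat w}
\newcommand{\hV}{\widehat V}
\newcommand{\hE}{\widehat E}
\newcommand{\hk}{\widehat k}
\newcommand{\hy}{\widehat y}
\newcommand{\hv}{\widehat v}
\newcommand{\hr}{\widehat\rho}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathcal G}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{\bf Risks of Large Optimized Portfolios}
\author{Claude}
\date{Autonomous unpublished manuscript}
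\maketitle

\begin{abstract}
A factor model is normally used twice: first to choose a portfolio, and then to report its risk. We study portfolios of $N$ assets that are optimized with the factor-based or the POET covariance estimator, under arbitrary convex constraints and costs. We prove that their true systematic volatility is, to first order, the fitted one multiplied by $1+\hk/T$. Here $T$ is the sample size and $\hk$ is an observable number of degrees of freedom; for a long-only portfolio it is the number of holdings minus one. When the idiosyncratic covariance has boundedly many nonzero entries per row, the corrected risk estimator has relative error $O_p(\sqrt{\log N/T})$. For Gaussian errors this needs no bound on leverage, allows $N$ to be exponential in a power of $T$, and holds even when the reported risk is wrong by an unbounded factor. Non-Gaussian errors with stochastic volatility are covered under a mild further condition. When the relative correction tends to zero, at a rate that may be only logarithmic, we obtain an asymptotically exact high-confidence level upper bound (H-CLUB) for the risk of the optimized portfolio. Finally, we show that when $N/T\to\infty$, no covariance estimator can make the plug-in risk consistent for all constraint sets.
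\end{abstract}

\section{Introduction}

An estimated covariance matrix $\hS$ plays two roles in portfolio management. It is passed to an optimizer, which returns an allocation $\hw$, and it is then used to report the variance $\hw'\hS\hw$. The investor, however, bears the variance $\hw'\Sigma\hw$. The two differ systematically, because the optimizer favors assets whose risk happens to be underestimated. With thousands of assets and a year of daily data, there are many such assets to choose from.

Fan, Liao and Shi (2013), hereafter FLS, asked how accurately the risk of a large portfolio can be estimated. They found the limiting distribution of $w'(\hS-\Sigma)w$ for the sample covariance, the factor-based estimator and POET, and turned it into a high-confidence level upper bound (H-CLUB). Fan, Han, Liu and Vickers (2016) treated heavy tails. This theory concerns an allocation fixed in advance, and it carries over to an estimated one only when selection is negligible. Yet the portfolios of most interest are chosen from the data. The empirical study of FLS, for instance, uses minimum variance portfolios with a gross exposure constraint. For these, the general guarantee is the inequality $|w'(\hS-\Sigma)w|\le\|w\|_1^2\|\hS-\Sigma\|_{\max}$ of Fan, Zhang and Yu (2012), which is the crude bound that FLS set out to replace.

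The selection effect is well understood when the optimizer has a closed form. For the sample covariance with $N<T$ and equality constraints, see Shepard (2009) and El Karoui (2010, 2013). Shepard also corrects for estimation of the factor covariance when the loadings are given. For principal components, Ding, Li and Zheng (2021), Goldberg, Papanicolaou and Shkolnik (2022) and Gurdogan and Shkolnik (2024) analyze the bias under equality constraints and construct improved portfolios. The last paper lists inequality constraints and convergence rates among the limitations of its approach. Basak, Jagannathan and Ma (2009) proposed a jackknife that can be computed under inequality constraints. We know of no high-dimensional inferential theory for the risk of factor-optimized portfolios under such constraints.

We make three contributions. First, we find one formula for the selection effect that covers all convex constraints and costs. Write $\hS=\hS_s+\hS_u$ for the systematic and idiosyncratic parts of the estimator. Then
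\begin{equation}\label{law}
\hw'\Sigma\hw\ \approx\ \Big(1+\frac{\hk}{T}\Big)^2\,\hw'\hS_s\hw+\hw'\hS_u\hw ,
\end{equation}
where $\hk$ counts the directions in which the optimizer is free to move. The formula is the same for observed and latent factors. Its error bound does not depend on the number or the geometry of the constraints, and $\hk$ may be far larger than $T$. It holds simultaneously for many constraint sets, so it can be used to choose the gross exposure.

Second, we obtain an H-CLUB for the optimized portfolio. If the relative correction tends to zero fast enough to offset a logarithmic and a sparsity factor, then the relative error of (\ref{law}) agrees, up to $o_p(T^{-1/2})$, with the plug-in error of a \emph{fixed} portfolio, namely the one that is optimal for $\Sigma$. This yields intervals with asymptotically exact coverage. For diversified portfolios, the uncorrected interval remains valid when $\hk\ll\sqrt T$, and its coverage tends to zero when $\hk\gg\sqrt T$.

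Third, we show that a better covariance estimator cannot replace the correction. If $N/T\to\infty$, every estimator misstates the variance by a factor of order $\sqrt{N/T}$ for some constraint set.

Several ideas are borrowed. Correcting optimism by a divergence is due to Stein (1981), and the link between divergence and face dimension appears in Meyer and Woodroofe (2000). Gupta and Rusmevichientong (2021) and Gupta, Huang and Rusmevichientong (2024) debias optimization problems whose objective is linear in Gaussian inputs. Bellec and Zhang (2021) bound the fluctuations in Stein's formula. Bellec (2023) obtains the factor $(1-\mathrm{df}/T)^{-2}$ for penalized least squares with Gaussian design and $N=O(T)$, which is the sample covariance counterpart of (\ref{law}). We also use the Gaussian change of variables of Ramer (1974), and we treat non-Gaussian variables as images of Gaussian ones, as in Chatterjee (2009). The new work is to follow the data through principal components, thresholding and a nonsmooth optimizer without losing powers of $N$.

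Section 2 defines the corrected estimator, Section 3 states the results, and Section 4 concludes. The appendices contain the proofs.

For a vector, $|w|$ is the Euclidean norm, $\|w\|_1$ is the gross exposure, and $\|w\|_\Sigma=(w'\Sigma w)^{1/2}$. For a matrix or linear map, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ are the operator, Frobenius and entrywise maximum norms. The vector of ones is $\one$.

\section{Estimation of an Optimized Portfolio's Risk}

\subsection{Factor-based and POET estimators}

The returns follow the approximate factor model
\[
R_t=Bf_t+u_t,\quad t\le T,\qquad \Sigma=B\Gamma B'+\Sigma_u,
\]
where $\Gamma=\mathrm{cov}(f_t)$, $\Sigma_u=\mathrm{cov}(u_t)$, and the number $K$ of factors is fixed and known. Stacking the observations in rows gives the $T\times N$ matrix $X=FB'+E$.

Let $\Pi$ be the orthogonal projection of $\mathbb R^T$ onto the columns of $F$. If the factors are observed, put $\hP=\Pi$. If they are not, let $\hP$ project onto the leading $K$ left singular vectors of $X$. Define
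\[
\hS_s=X'\hP X/T,\qquad \hE=(I-\hP)X,\qquad S_u=\hE'\hE/T .
\]
The sample covariance is $S=\hS_s+S_u$. Put $\nu=\sqrt{\log N/T}$. The matrix $\hS_u$ has the same diagonal as $S_u$, and
\[
\hS_{u,ij}=s(S_{u,ij},\tau_{ij}),\qquad \tau_{ij}=C_0\,\nu\sqrt{S_{u,ii}S_{u,jj}},\qquad i\ne j .
\]
Here $C_0$ is a sufficiently large constant. The rule $s$ is a Lipschitz function of its two arguments, with $s(x,\tau)=0$ for $|x|\le\tau$ and $|s(x,\tau)-x|\le\tau$. Soft and SCAD thresholding qualify. Finally,
\[
\hS=\hS_s+\hS_u .
\]
The two choices of $\hP$ give the factor-based estimator and POET of Fan, Liao and Mincheva (2011, 2013). We treat them together. Under our assumptions $\hS$ is positive definite with probability tending to one, and the quantities below may be defined arbitrarily when it is not.

\subsection{Optimized portfolios and their degrees of freedom}

A \emph{mandate} is a nonrandom, proper, closed convex function $g:\mathbb R^N\to(-\infty,\infty]$ that is not minimized at $0$. It may change with $N$ and $T$. The optimized portfolio is
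\begin{equation}\label{opt}
\hw=\arg\min_w\ \{\tfrac12w'\hS w+g(w)\}.
\end{equation}
It is unique and nonzero. If $g$ is zero on a convex set and infinite elsewhere, $\hw$ is the minimum variance portfolio in that set. A mandate may also contain given expected returns, transaction costs, norm penalties, or the logarithmic barrier that defines risk parity.

For a function $\varphi$ of $X$, with $F$ held fixed, write $d\varphi[H]$ for its derivative in the direction $H$. A \emph{sensitivity matrix} is a symmetric matrix $J$, depending measurably on the data, such that
\begin{equation}\label{sens}
0\preceq J\preceq\hS^{-1},\qquad d\hw[H]=-J\,d\hS[H]\,\hw\quad\text{for all }H,
\end{equation}
for almost every $X$ with $\hS\succ0$. The \emph{degrees of freedom} are
\[
\hk=\tr(J\hS)\in[0,N].
\]
Let $\pi(\mu)$ be the solution of (\ref{opt}) after $\mu'w$ is subtracted from the objective.

\begin{lem}\label{l21}
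Every mandate has a sensitivity matrix. Moreover:

(i) Wherever $\pi$ is differentiable at $0$, one may take $J$ to be its Jacobian there.

(ii) Suppose $g$ is linear on a polyhedron and infinite outside it. Let the columns of $W$ be a basis for the directions of the smallest face containing $\hw$. One may take $J=W(W'\hS W)^{-1}W'$, and then $\hk$ is the dimension of that face.
\end{lem}

Our results hold for any choice of $J$. Under the constraints $\one'w=1$ and $\|w\|_1\le c$, part (ii) gives $\hk$ directly. It is the number of holdings minus one if $c=1$. For $c>1$, it is the number of holdings minus two if the exposure constraint binds, and $N-1$ if it does not.

\subsection{The corrected risk estimator}

The true, plug-in and corrected variances are
\begin{equation}\label{est}
V=\hw'\Sigma\hw,\qquad \hV_0=\hw'\hS\hw,\qquad
\hV=(1+\hk/T)^2\,\hw'\hS_s\hw+\hw'\hS_u\hw .
\end{equation}

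Here is the heuristic behind $\hV$. Suppose the factors are observed, $F'F/T=I$, and the errors are Gaussian. The columns of $\widehat B-B$ are then $\mathcal N(0,\Sigma_u/T)$, where $\widehat B$ is the least squares estimator. By (\ref{sens}), a change $d\widehat B$ moves the portfolio by about $-J\,d\widehat B\,\widehat B'\hw$. Stein's lemma therefore suggests
\[
(\widehat B-B)'\hw\approx-T^{-1}\tr(J\Sigma_u)\,\widehat B'\hw\approx-(\hk/T)\,\widehat B'\hw .
\]
Thus every true factor exposure should be about $1+\hk/T$ times the fitted one.

The correction is material at ordinary sample sizes. For a long-only portfolio with 31 holdings and $T=252$, it raises the systematic variance by $25\%$. By comparison, the $95\%$ H-CLUB for a fixed portfolio with independent Gaussian returns is $1.96\sqrt{2/252}\approx17\%$ of the variance.

\section{Assessment of the Risk Estimation}

\subsection{Failure of the plug-in risk}

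In this subsection $K=1$, and $f_t\sim\mathcal N(0,1)$ and $u_t\sim\mathcal N(0,I)$ are all independent. The loading vector is $b$. We let $N/T\to\infty$, with $N$ at most a power of $T$.

\begin{exm}\label{ex1}
Let $b_i=1+i/N$, and let $\hw$ be the fully invested long-only minimum variance portfolio. For both estimators, $\sqrt T(V-\hV_0)\to\infty$ in probability. Hence any interval of width $O_p(T^{-1/2})$ around the plug-in variance has coverage tending to zero, although the gross exposure is one. \hfill$\square$
\end{exm}

\begin{exm}\label{ex2}
Let $b=\one$, let the factor be observed, and impose only $\one'w=1$. Then $V\ge1$, while $\hV_0=O_p(T/N)$. The optimizer reports that it has hedged a risk that cannot be hedged. \hfill$\square$
\end{exm}

One might hope to remove the bias by adjusting the covariance estimator once, before it is used. This is impossible.

\begin{thm}\label{t31}
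Let $\tS$ be any positive definite estimator based on $(X,F)$. There are $b\in[1/2,3/2]^N$ and a nonrandom polyhedron of fully invested portfolios such that the minimizer $\widetilde w$ of $w'\tS w$ over this polyhedron satisfies
\[
P\left(\max\Big\{\frac{\widetilde w'\Sigma\widetilde w}{\widetilde w'\tS\widetilde w},\
\frac{\widetilde w'\tS\widetilde w}{\widetilde w'\Sigma\widetilde w}\Big\}\ge\frac14\sqrt{\frac NT}\right)\ge\frac12-o(1).
\]
\end{thm}

The polyhedra in the proof involve high leverage. Even so, $\hV$ is consistent for them when they are used in (\ref{opt}), as we show next.

\subsection{Accuracy of the corrected estimator}

Throughout, $N=N_T\to\infty$, and the constants in the assumptions do not depend on $T$.

\begin{assum}\label{a1}
We have $u_t=A\varepsilon_t$, where $A$ is $N\times N$ and $\varepsilon_{it}=\psi_i(z_{it},\zeta_t)$. The $z_{it}$ are independent standard normal variables, and $\zeta_t$ is a state of any dimension. The processes $\{z_{it}\}$, $\{\zeta_t\}$ and $\{f_t\}$ are mutually independent. Each $\psi_i(\cdot,\zeta)$ is $C$-Lipschitz, has nonzero derivative almost everywhere, and has mean zero under $\mathcal N(0,1)$. Also, $\E\varepsilon_{it}^2=1$.
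\end{assum}

The errors are thus serially uncorrelated and sub-Gaussian, with $\Sigma_u=AA'$. They may be skewed, and they may have common or asset-specific stochastic volatility. We call them \emph{Gaussian} if $\varepsilon_{it}=z_{it}$.

\begin{assum}\label{a2}
The process $\{(f_t,\zeta_t)\}$ is strictly stationary, with strong mixing coefficients $\alpha(h)\le\exp(-h^{r_2}/C)$ for some $r_2>0$. We have $\E f_t=0$ and $P(|f_t|>x)\le\exp(1-x^{r_1}/C)$ for some $r_1\in(0,2]$. Moreover, $(\log N)^{4/r_1+2/r_2}=o(T)$.
\end{assum}

\begin{assum}\label{a3}
The eigenvalues of $\Gamma$ and $\Sigma_u$ lie in $[1/C,C]$, and $\|B\|_{\max}\le C$. For some $q\in[0,1)$, with the convention $0^0=0$,
\[
\omega=s_N\nu^{1-q}\to0,\qquad\text{where}\quad s_N=\max_i\sum_j|\Sigma_{u,ij}|^q .
\]
\end{assum}

\begin{assum}[for POET only]\label{a4}
$\lambda_{\min}(B'B/N)\ge1/C$ and $T=o(N)$.
\end{assum}

The last three assumptions follow those of FLS. In particular, $\omega$ is the usual rate for $\|\hS_u-\Sigma_u\|$. The cost of non-Gaussian errors is measured by
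\[
\ell=\begin{cases}0,&\text{if the errors are Gaussian},\\
\min\big\{\hk^{1/2},\ \|\hw\|_1/\hV_0^{1/2}\big\},&\text{otherwise.}\end{cases}
\]

\begin{thm}\label{t32}
Let Assumptions \ref{a1}--\ref{a4} hold, and fix $a>0$. There is a constant $C$ with the following property. For any collection of at most $N^a$ mandates, with probability tending to one, every mandate in the collection satisfies
\begin{align}
\big|(\hw'B\Gamma B'\hw)^{1/2}-(1+\hk/T)(\hw'\hS_s\hw)^{1/2}\big|&\le C\omega(1+\ell/T)\,\hV^{1/2},\label{m1}\\
\big|V^{1/2}-\hV^{1/2}\big|&\le C\omega(1+\ell/T)\,\hV^{1/2}.\label{m2}
\end{align}
Neither $C$ nor the bound on the exceptional probability depends on the mandates.
\end{thm}

We have $\ell=O(T)$ if the errors are Gaussian, or if $N=O(T^2)$, or if the gross exposure is $O(T)$ times the reported volatility. In each case the relative error is $O_p(\omega)$. This is the same bound that the rate of $\hS_u$ gives for the plug-in risk of an arbitrary fixed portfolio. The portfolio need not be diversified or close to its population counterpart, and its risk may tend to zero. In Example \ref{ex2}, the theorem repairs an error by a factor of order $N/T$.

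Since (\ref{m2}) is simultaneous, it immediately gives a rule for choosing the gross exposure or any other tuning parameter of the mandate.

\begin{cor}\label{c31}
In Theorem \ref{t32}, suppose the largest $\ell$ in the collection is $O_p(T)$. Choose the mandate with the smallest $\hV$. The true variance of its portfolio is at most $1+O_p(\omega)$ times the smallest true variance in the collection.
\end{cor}

\subsection{Reduction to a fixed portfolio}

Let $w^*$ solve (\ref{opt}) with $\Sigma$ in place of $\hS$, and put $V^*=w^{*\prime}\Sigma w^*$. Define
\[
\hr=\hV/\hV_0-1,\qquad a_T=\sqrt T\,\omega .
\]
The relative correction $\hr$ is observable. If $q=0$ and $s_N$ is bounded, then $a_T$ is of order $\sqrt{\log N}$.

\begin{assum}\label{a5}
$a_T^2\,\hr=o_p(1)$, $a_T^4=o(T)$, and $a_T\ell=o_p(T)$.
\end{assum}

Under bounded sparsity the first condition is $\hr=o_p(1/\log N)$. The selection bias may therefore exceed the standard error by a factor of almost $\sqrt T$. The next result verifies the assumption for two kinds of mandates: those that limit exposure, and those that allow the factors to be hedged.

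\begin{prop}\label{p31}
Under Assumptions \ref{a1}--\ref{a4}, either of the following conditions implies Assumption \ref{a5}.

(i) Every $w$ with $g(w)<\infty$ has $\|w\|_1\le c$ and $w'\Sigma w\ge\underline V>0$, where $a_T^2c\nu/\underline V^{1/2}\to0$.

(ii) The mandate is zero on a convex set and infinite elsewhere. For a fixed $r>0$ and each coordinate vector $e_j\in\mathbb R^K$, the set contains portfolios with $B'w=re_j$ and with $B'w=-re_j$, all satisfying $|w|^2\le C/N$. Also, $a_T^4=o(T)$ and $a_T^2N=o(T^2)$.
\end{prop}

Under bounded sparsity, the rate condition in (i) is $c^2(\log N)^3=o(T\underline V)$. The crude bound of order $c^2\nu$ needs $c^4\log N=o(T\underline V^2)$ merely to guarantee consistency.

\begin{thm}\label{t33}
Under Assumptions \ref{a1}--\ref{a5}, $\|\hw-w^*\|_\Sigma=o_p(\sqrt{V^*}/a_T)$, and
\[
\hV-V=w^{*\prime}(\hS-\Sigma)w^*+o_p(V^*/\sqrt T).
\]
\end{thm}

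The leading term is the quantity studied by FLS, evaluated at the nonrandom vector $w^*$. After the correction, choosing the portfolio from the same data has no first-order effect on the estimation error.

\subsection{H-CLUB for optimized portfolios}

Even for a fixed portfolio, thresholding may bias the idiosyncratic variance by more than $T^{-1/2}$ in relative terms. FLS avoid this by assuming that idiosyncratic risk is diversified away. That assumption is unsuitable for a portfolio that hedges the factors, so we remove the bias instead.

Take $T$ even. For $j=1,2$, let $\hw^{(j)}$ and $S_u^{(j)}$ be computed from the $j$th half of the sample alone. Define
\begin{equation}\label{tv}
\widetilde V=\hV+\frac12\sum_{j=1}^2\hw^{(j)\prime}\big(S_u^{(3-j)}-\hS_u\big)\hw^{(j)} .
\end{equation}
The portfolio being assessed is still $\hw$, which uses all the data. For $t$ in the $j$th half, put $Y_t=(\hw^{(3-j)\prime}R_t)^2$. Let $\widehat\gamma(h)$ be the sample autocovariances of $Y_1,\dots,Y_T$. With $z_{\tau/2}$ the upper $\tau/2$ normal quantile, define
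\[
\widehat\sigma^2=\Big|\widehat\gamma(0)+2\sum_{h=1}^L\widehat\gamma(h)\Big|,\qquad
\widehat U(\tau)=z_{\tau/2}\,\widehat\sigma/\sqrt T .
\]
Let $\sigma_T^2$ be the long-run variance of the series $(w^{*\prime}R_t)^2/V^*$.

\begin{thm}\label{t34}
Let Assumptions \ref{a1}--\ref{a4} hold, and let Assumption \ref{a5} hold for the full sample and for each half. Suppose $\sigma_T\ge1/C$, $L\to\infty$ and $L=O(a_T)$. Then
\[
\sqrt T\,(\widetilde V-V)/\widehat\sigma\to^d\mathcal N(0,1).
\]
In particular, $P\big(|\widetilde V-\hw'\Sigma\hw|\le\widehat U(\tau)\big)\to1-\tau$ for every $\tau\in(0,1)$.
\end{thm}

Proposition \ref{p31} also applies to the two halves. For diversified portfolios the extra term in (\ref{tv}) is unnecessary, and we can say when selection may be ignored.

\begin{cor}\label{c32}
Suppose in addition that $a_T|w^*|^2=o(V^*)$. Then Theorem \ref{t34} holds with $\hV$ in place of $\widetilde V$. For the plug-in variance,
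\[
P\big(|\hV_0-V|\le\widehat U(\tau)\big)\to
\begin{cases}1-\tau,&\text{if }\hk/\sqrt T\to0\text{ in probability},\\
0,&\text{if }\hk/\sqrt T\to\infty\text{ in probability}.\end{cases}
\]
\end{cor}

\section{Conclusions}

Optimizing a portfolio with an estimated factor model causes its systematic volatility to be understated by the factor $1+\hk/T$. This holds for every convex mandate, with observed or latent factors, and the factor can be read from the solution of the optimization problem. Correcting for it gives the accuracy available for a fixed portfolio. Under Assumption \ref{a5} it also gives an asymptotically exact H-CLUB. No adjustment of the covariance matrix alone can do the same for all mandates.

The results have limits. Our errors are sub-Gaussian and serially uncorrelated, which is more than FLS require for fixed portfolios. Hard thresholding is excluded, as are expected returns estimated from the same sample. When the relative correction does not vanish, we have the rate in Theorem \ref{t32} but no limiting distribution. We have not examined finite-sample performance numerically.

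\appendix

\section{Preliminary Results}

In the proofs $T$ is large. The constant $C$, and the constants in $O(\cdot)$, depend only on $K$, $a$, the thresholding rule and the constants in the assumptions. The $l$th columns of $X$, $E$, $\hE$ and $A$ are $X_l$, $E_l$, $\hE_l$ and $A_l$. Put $m=s_N\nu^{-q}\ge1$, so that $\omega=m\nu$.

\subsection{Proof of Lemma \ref{l21}}

The map $\pi$ is the gradient of the convex conjugate of the objective in (\ref{opt}). Monotonicity of $\partial g$ gives
\begin{equation}\label{firm}
\|\pi(\mu)-\pi(\tilde\mu)\|_{\hS}^2\le(\mu-\tilde\mu)'(\pi(\mu)-\pi(\tilde\mu)),
\end{equation}
so $\pi$ is Lipschitz. If $\widetilde w$ is the optimizer for another positive definite matrix $\tS$, its first-order condition says that $\widetilde w=\pi((\hS-\tS)\widetilde w)$. Therefore
\begin{equation}\label{mono}
\|\widetilde w-\hw\|_{\hS}^2\le(\widetilde w-\hw)'(\hS-\tS)\widetilde w .
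\end{equation}
This holds for any two positive definite matrices, and it shows that the optimizer is locally Lipschitz in the matrix. Outside a closed null set, $\hS$ is locally Lipschitz in $X$. By Rademacher's theorem, $\hS$ and $\hw$ are differentiable at almost every $X$ with $\hS\succ0$.

At such a point, let $D$ and $Z$ be the matrices of $H\mapsto d\hw[H]$ and $H\mapsto-d\hS[H]\hw$. The identity for $\widetilde w$ gives $\pi(ZH)=\hw+DH+o(\|H\|_F)$. Thus $Z'D$ is the derivative at $0$ of the gradient field $H\mapsto Z'\pi(ZH)$, and so it is symmetric. By (\ref{firm}), $D'\hS D\preceq Z'D$. In particular $\ker(Z'D)\subset\ker D$. It follows that $J=D(Z'D)^+D'$ satisfies $JZ=D$ and $0\preceq J\preceq\hS^{-1}$, where $+$ denotes the Moore--Penrose inverse. This proves existence.

If $\pi$ is differentiable at $0$, its Jacobian is symmetric and satisfies (\ref{sens}) by the same expansion and (\ref{firm}). This proves (i).

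For (ii), consider the set of $X$ for which $\hw$ lies in the relative interior of a given face. There $\hw$ equals the minimizer over the affine hull of the face. That minimizer is smooth in $\hS$, with differential $-W(W'\hS W)^{-1}W'\,d\hS\,\hw$. Two locally Lipschitz maps have the same derivative almost everywhere on a set where they agree. Finally, $\hS^{1/2}J\hS^{1/2}$ is a projection whose rank is the dimension of the face. \qed

\subsection{A high-probability event}

For fixed $i$ and $\zeta$, let $\theta$ be the bounded solution of Stein's equation
\begin{equation}\label{stein}
z\theta(z)-\theta'(z)=\psi_i(z,\zeta).
\end{equation}
Both $\sup|\theta|$ and $\sup|\theta'|$ are at most twice the Lipschitz constant of $\psi_i(\cdot,\zeta)$ (Chen, Goldstein and Shao 2011, Lemma 2.4). Let $\theta_{it}$ be the value of this solution at $(z_{it},\zeta_t)$, and put
\[
\chi_{it}=\theta_{it}\,\partial_z\psi_i(z_{it},\zeta_t),\qquad M_t=A\,\mathrm{diag}(\chi_{1t},\dots,\chi_{Nt})A'.
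\]
Then $|\chi_{it}|\le C$ and $\|M_t\|\le C$. Gaussian integration by parts gives $\E\chi_{it}=\E\varepsilon_{it}^2=1$. For Gaussian errors, $\chi_{it}=1$ and $M_t=\Sigma_u$.

\begin{lem}\label{lA1}
For a large enough $C$, the event $\G$ on which the following bounds hold has probability tending to one.

(a) $\|E\|\le C\sqrt{N+T}$, $\max_t|f_t|\le C(\log T)^{1/r_1}$, and
\[
\|F'F/T-\Gamma\|+\|E'E/T-\Sigma_u\|_{\max}+\|F'E/T\|_{\max}\le C\nu .
\]

(b) For all $i,l\le N$,
\[
\Big\|\frac1T\sum_tf_tf_t'(\chi_{it}-1)\Big\|+\Big|\frac1T\sum_tf_tu_{lt}\chi_{it}\Big|
+\Big|\frac1T\sum_t\E(\varepsilon_{it}^2\mid\zeta_t)-1\Big|\le C\nu .
\]
\end{lem}

\begin{proof}
Given the states, the $\varepsilon_{it}$ are independent, centered and uniformly sub-Gaussian. This gives the bound on $\|E\|$ (Vershynin 2018, Theorem 4.4.5), and it shows that each $u_{lt}$ is sub-Gaussian. The bound on $\max_t|f_t|$ is a union bound.

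The remaining bounds concern $O(N^2)$ averages of centered stationary series. Each series has mixing coefficients at most $\alpha(h)$ and tails at most $\exp(1-x^{r_1/2}/C)$. Let $1/\gamma=2/r_1+1/r_2>1$. By Theorem 1 of Merlev\`ede, Peligrad and Rio (2011), a sum of $T$ terms of such a series exceeds $x>1$ in absolute value with probability at most
\[
T\exp(-x^\gamma/C)+2\exp(-x^2/(CT)).
\]
Take $x$ to be a large multiple of $\sqrt{T\log N}$, and use $(\log N)^{2/\gamma}=o(T)$.
\end{proof}

The event $\G$ does not involve the mandate. Write $j\sim l$ if $|\Sigma_{u,jl}|>\nu$. This relation is symmetric, and each $j$ is related to at most $m$ indices. Define
\[
\Lambda=B(F'\hP F/T-\Gamma)B'+\hS_u-\Sigma_u .
\]
We use the theorem of Wedin (1972) in the following form. The projections onto the leading $K$ left singular vectors of two matrices $Y$ and $\widetilde Y$ differ in norm by at most $\|Y-\widetilde Y\|/(\sigma_K(Y)-\sigma_{K+1}(\widetilde Y))$, provided this difference of singular values is positive.

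\begin{lem}\label{lA2}
The bounds in Lemma \ref{lA1}(a) imply the following.

(i) $|X_l|\le C\sqrt T$, $\|\hP-\Pi\|\le C/\sqrt T$, and $|\hP E_l|+|\hE_l-E_l|\le C\sqrt{\log N}$.

(ii) $\hS_{u,jl}=0$ unless $j\sim l$, and $\|\hS_u-\Sigma_u\|\le C\omega$. In particular $\hS\succeq I/C$.

(iii) $\|F'\hP F/T-\Gamma\|\le C\nu$, and $|x'\Lambda w|\le C\omega\|x\|_\Sigma\|w\|_\Sigma$ for all $x,w$.
\end{lem}

\begin{proof}
(i) The first bound follows from $\|B\|_{\max}\le C$. For POET, $\sigma_K(FB')\ge\sqrt{NT}/C$ and $\|E\|\le C\sqrt N$. Hence
\begin{equation}\label{gap}
\sigma_K(X)\ge\sqrt{NT}/C,\qquad \sigma_{K+1}(X)=\|\hE\|\le C\sqrt N,
\end{equation}
and Wedin's theorem bounds $\hP-\Pi$. For both estimators, $|\hP E_l|\le|\Pi E_l|+C\le C\sqrt{\log N}$. Finally,
\[
\hE_l-E_l=(\Pi-\hP)(X_l-E_l)-\hP E_l .
\]

(ii) By (i), $\|S_u-\Sigma_u\|_{\max}\le C_1\nu$, where $C_1$ does not depend on $C_0$. For large $C_0$, all entries with $j\not\sim l$ are therefore set to zero. Each absolute row sum of $\hS_u-\Sigma_u$ is then at most $Cm\nu+s_N\nu^{1-q}\le C\omega$.

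(iii) This follows from (i), (ii) and $|B'w|+|w|\le C\|w\|_\Sigma$.
\end{proof}

\subsection{Stability of the normalized portfolio}

Define three linear maps from $\mathbb R^N$ into the range of $\hP$:
\[
y(w)=\hP FB'w/\sqrt T,\qquad n(w)=\hP Ew/\sqrt T,\qquad \hy(w)=y(w)+n(w).
\]
Then $x'\hS_sw=\hy(x)'\hy(w)$, and
\begin{equation}\label{bil}
x'(\hS-\Sigma)w=y(x)'n(w)+n(x)'\hy(w)+x'\Lambda w .
\end{equation}
Put
\[
p=\hw/\hV_0^{1/2},\qquad \hy=\hy(p),\qquad \kappa=\hk/T .
\]
Thus $|\hy|^2+p'\hS_up=1$ and $\hr=(2\kappa+\kappa^2)|\hy|^2$. On $\G$ we have $|p|\le C$, $\|J\|\le C$, and $\tr J+\|J\|_F^2\le C\hk$.

\begin{lem}\label{lA3}
Let $X$ and $\widetilde X$ have the same $F$, and let both satisfy Lemma \ref{lA1}(a). Put $\Delta=\|X-\widetilde X\|_F$, and mark with a tilde the quantities computed from $\widetilde X$. Then
\[
\|\widetilde\Pi-\hP\|\le\frac{C\Delta}{\sqrt{NT}},\qquad
\|\widetilde S_u-S_u\|_{\max}\le\frac{C\Delta}{\sqrt T},\qquad
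|\widetilde p-p|\le\frac{Cm\Delta}{\sqrt T}.
\]
If $m\Delta/\sqrt T$ is below a small constant, $\log\hV_0$ changes by at most $Cm\Delta/\sqrt T$.
\end{lem}

\begin{proof}
For observed factors $\widetilde\Pi=\hP$. For POET, the first bound follows from (\ref{gap}) and Wedin's theorem. Each residual column has norm at most $C\sqrt T$ and changes by at most $C\Delta$. This gives the second bound. The thresholding rule is Lipschitz, so Lemma \ref{lA2}(ii) yields $\|\tS_u-\hS_u\|\le C\beta$, where $\beta=m\Delta/\sqrt T$. Next,
\[
|\widetilde\Pi\widetilde Xw|\le|\hP Xw|+\Delta|w|+\|\widetilde\Pi-\hP\|\,\|\hE\|\,|w|\le|\hP Xw|+C\Delta|w| ,
\]
and the same holds with the two data sets exchanged. Since $\hS,\tS\succeq I/C$, we obtain $\|\hS^{-1/2}(\tS-\hS)\hS^{-1/2}\|\le C\beta$ for $\beta\le1$. By (\ref{mono}), $\|\widetilde w-\hw\|_{\hS}\le C\beta\|\widetilde w\|_{\hS}$. This proves the last two claims when $\beta$ is below a small constant. For larger $\beta$, the bound on $|\widetilde p-p|$ follows from $|p|+|\widetilde p|\le C$.
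\end{proof}

A Lipschitz bound on a measurable set bounds the derivative at each density point where the derivative exists. Given $F$ and the states, $X$ has a density by Assumption \ref{a1}. Hence, almost surely on $\G$, relation (\ref{sens}) and the differential forms of Lemma \ref{lA3} hold, and $d\hS_{u,jl}=0$ unless $j\sim l$.

\section{Proofs for the Corrected Estimator}

\subsection{Two lemmas}

The first lemma is a consequence of the finite-dimensional form of Ramer's change of variables. It needs no control of the vector field outside the set $G$.

\begin{lem}\label{lB1}
Let $z$ be standard normal in $\mathbb R^d$. Let the vector field $\Psi$ be locally Lipschitz near a Borel set $G$, and $\eta$-Lipschitz on $G$. Put $\delta=z'\Psi-\operatorname{div}\Psi$. If $0<\lambda\le1/(2\eta)$ and $x>0$, then
\[
P\big(z\in G,\ |\delta|>\lambda(|\Psi|^2+\|\nabla\Psi\|_F^2)+x/\lambda\big)\le2e^{-x}.
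\]
\end{lem}

\begin{proof}
Let $t=\pm\lambda$. The map $z\mapsto z+t\Psi(z)$ is injective on $G$. With $\phi$ the standard normal density, the area formula gives
\[
\int_G\phi(z+t\Psi)\,|\det(I+t\nabla\Psi)|\,dz\le1 .
\]
We have $\|t\nabla\Psi\|\le1/2$ almost everywhere on $G$. For any matrix $Y$ with $\|Y\|\le1/2$, the logarithmic series and the bound $|\tr Y^j|\le\|Y\|_F^2\|Y\|^{j-2}$ for $j\ge2$ give $\log\det(I+Y)\ge\tr Y-\|Y\|_F^2$. Therefore
\[
\E\Big[1_G\exp\big\{-t\delta-t^2(|\Psi|^2+\|\nabla\Psi\|_F^2)\big\}\Big]\le1 .
\]
Apply Markov's inequality for each sign of $t$.
\end{proof}

\begin{lem}\label{lB2}
The following hold almost surely on $\G$.

(i) Let $x\mapsto H_x$ be linear, with $\|dS_u[H_x]\|_{\max}\le\beta|x|$. Then $x\mapsto d\hS_u[H_x]p$ has Frobenius norm at most $C\beta m$ and nuclear norm at most $C\beta m\|p\|_1$.

(ii) There is a linear map $\mathcal R$, of rank at most $K+1$ and norm at most $Cm/\sqrt T$, such that
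\begin{equation}\label{dp}
dp[H]=-T^{-1/2}J\big(H+d\hP[H]\hE\big)'\hy-J\,d\hS_u[H]\,p+\mathcal R[H].
\end{equation}

(iii) $\|dp\|_F^2\le C(\kappa|\hy|^2+m^2/T)$.
\end{lem}

\begin{proof}
(i) The $j$th row of this map has norm at most $C\beta\sum_{l\sim j}|p_l|$. These sums form a vector with Euclidean norm at most $m|p|$ and $\ell_1$ norm at most $m\|p\|_1$. The nuclear norm of a matrix is at most the sum of its row norms.

(ii) By (\ref{sens}), $dp=-J\,d\hS\,p-\frac12p\,d\log\hV_0$. The last term has rank at most one, and its norm is at most $Cm/\sqrt T$ by Lemma \ref{lA3}. Differentiating $\hP^2=\hP$ gives $d\hP=\hP\,d\hP\,(I-\hP)+(I-\hP)\,d\hP\,\hP$. Hence, with $\bar H=H+d\hP[H]\hE$,
\[
d\hS_s[H]\,p=T^{-1/2}\bar H'\hy+T^{-1}X'\hP\bar Hp .
\]
For observed factors $d\hP=0$. For POET, Lemma \ref{lA3} and (\ref{gap}) give
\begin{equation}\label{small}
\|d\hP[H]\hE\|\le C\|H\|_F/\sqrt T .
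\end{equation}
Also $\|JX'\hP\|^2/T=\|J\hS_sJ\|\le\|J\|\le C$, because $J\hS J\preceq J$. So the map $H\mapsto T^{-1}JX'\hP\bar Hp$ has rank at most $K$ and norm at most $C/\sqrt T$. We include it in $\mathcal R$.

(iii) The first term in (\ref{dp}) is $J$ composed with a map of norm at most $C|\hy|/\sqrt T$. Its squared Frobenius norm is at most $C\|J\|_F^2|\hy|^2/T\le C\kappa|\hy|^2$. For the second term, use (i) with $\beta=C/\sqrt T$. The third has bounded rank.
\end{proof}

\subsection{The exposure to estimation noise}

The next lemma is the main step. It shows that the noise $n(p)$ collected by the optimizer is close to $-\kappa\hy$. Put $\epsilon_T=m/\sqrt T$ for observed factors, and $\epsilon_T=m/\sqrt T+\sqrt{T/N}$ for POET. In both cases $\epsilon_T\to0$.

\begin{lem}\label{lB3}
Let $p_0$ be nonrandom with $|p_0|\le C$. Let $1\le\lambda\le\sqrt{\log N}$ and $x_0>0$. On $\G$, outside an event of probability at most $2Ke^{-x_0}$,
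\[
|n(p-p_0)+\kappa\hy|\le\frac C{\sqrt T}\Big\{\lambda\big(|p-p_0|^2+\kappa|\hy|^2+\epsilon_T\big)+\frac{x_0}\lambda\Big\}
+C\omega\Big(\kappa|\hy|+\frac\ell T\Big).
\]
\end{lem}

\begin{proof}
Condition on $F$ and the states. Then $\G$ is a Borel set $G$ of values of $z=(z_{it})$. Let $v$ be a unit vector in the range of $\Pi$, depending only on $F$. It has the form $F\alpha/\sqrt T$ with $|\alpha|\le C$. Put $\hv=\hP v$ and $h=p-p_0$. By Lemma \ref{lA2}(i), $|\hv-v|\le C/\sqrt T$.

\medskip\noindent\emph{Step 1: a vector field.} Define $\Psi_{it}=\theta_{it}\,\hv_t\,A_i'h$. The function $\theta$ is bounded and Lipschitz, and $\max_t|\hv_t|\le C(\log T)^{1/r_1}/\sqrt T$. The map $z\mapsto X$ is $C$-Lipschitz. By Lemma \ref{lA3}, $\Psi$ is therefore Lipschitz on $G$ with constant
\[
\eta=C\{m+(\log T)^{1/r_1}\}/\sqrt T .
\]
We have $\eta\sqrt{\log N}\to0$, since $\omega\to0$ and $\log N=o(\sqrt T)$. Thus Lemma \ref{lB1} applies.

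Clearly $|\Psi|\le C|h|$. In $\nabla\Psi$, differentiating $\theta_{it}$ gives a diagonal matrix of Frobenius norm at most $C|h|$. Differentiating $h$ contributes at most $C\|dp\|_F$. Differentiating $\hv$ contributes only for POET, and then at most $C/\sqrt N$, because $d\hv$ has rank at most $T$ and norm at most $C/\sqrt{NT}$. Hence
\begin{equation}\label{var}
|\Psi|^2+\|\nabla\Psi\|_F^2\le C(|h|^2+\kappa|\hy|^2+\epsilon_T).
\end{equation}

Changing $\varepsilon_{it}$ moves $X$ in the direction $e_tA_i'$, where $e_t$ is a coordinate vector of $\mathbb R^T$. By (\ref{stein}) and the chain rule,
\begin{equation}\label{delta}
\delta=\hv'Eh-\sum_{i,t}\chi_{it}\,\frac{\partial(\hv_tA_i'h)}{\partial\varepsilon_{it}}
=\sqrt T\,v'n(h)-\Theta_1-\Theta_2,
\end{equation}
where
\[
\Theta_1=\sum_te_t'\,d\hv[e_t(M_th)'],\qquad
\Theta_2=\tr\big(x\mapsto dp[H_x]\big),\qquad H_x=\sum_t\hv_te_t(M_tx)' .
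\]
For observed factors $\Theta_1=0$. For POET, $|\Theta_1|\le CT/\sqrt{NT}\le C\epsilon_T$.

\medskip\noindent\emph{Step 2: the directions $H_x$.} We have $\|H_x\|_F\le C|x|$. For $\xi\in\mathbb R^T$,
\[
H_x'\xi=\mathcal M(\xi)x,\qquad \mathcal M(\xi)=\sum_t\xi_t\hv_tM_t,\qquad\|\mathcal M(\xi)\|\le C|\xi| .
\]
We claim that
\begin{equation}\label{M}
\|\mathcal M(\hy)-(v'\hy)\Sigma_u\|\le C\nu|\hy|,\qquad \max_l\|\mathcal M(\hE_l)\|\le C\iota\sqrt{\log N},
\end{equation}
where $\iota=0$ for Gaussian errors and $\iota=1$ otherwise.

For the first bound, replace $\hv$ by $v$ and $\hy$ by $\Pi\hy$. This costs $C|\hy|/\sqrt T$. What remains is $A\mathcal DA'$, where $\mathcal D$ is diagonal with entries $\sum_t(\Pi\hy)_tv_t(\chi_{it}-1)$. Both $\Pi\hy$ and $v$ lie in the range of $F$, so Lemma \ref{lA1}(b) bounds these entries by $C\nu|\hy|$.

For the second bound, Gaussian errors give $\mathcal M(\hE_l)=(\hv'\hE_l)\Sigma_u=0$. In general, replace $\hE_l$ by $E_l$ and then $\hv$ by $v$. By Lemma \ref{lA2}(i), this costs $C\sqrt{\log N}$. The remaining diagonal entries are $\sum_tu_{lt}v_t\chi_{it}$, and Lemma \ref{lA1}(b) bounds them by $C\sqrt T\nu$. This proves (\ref{M}).

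\medskip\noindent\emph{Step 3: the trace $\Theta_2$.} We take the three terms of (\ref{dp}) in turn.

Since $J\succeq0$, we have $|\tr(JY)|\le\|Y\|\tr J$ for any $Y$. By (\ref{small}) and (\ref{M}), the first term contributes
\[
-T^{-1/2}\big\{(v'\hy)\tr(J\Sigma_u)+O(\nu\hk|\hy|)\big\}.
\]
Moreover, $\tr(J\Sigma_u)=\hk-\tr(J\hS_s)+O(\omega\hk)$, and $0\le\tr(J\hS_s)\le\tr(\hS^{-1}\hS_s)\le K$.

For the second term, use
\[
dS_u[H]=T^{-1}\big(H'\hE+\hE'H-X'\,d\hP[H]\,X\big).
\]
By (\ref{M}) and Lemma \ref{lA3}, we can apply Lemma \ref{lB2}(i) with $\beta=C(\iota\sqrt{\log N}/T+1/\sqrt{NT})$. Pair the Frobenius bound with $\|J\|_F$, or the nuclear bound with $\|J\|$. Since $\hk\le N$, the contribution is at most
\[
C\beta m\min\{\hk^{1/2},\|p\|_1\}\le C(\omega\ell+m)/\sqrt T .
\]

The third term contributes $O(m/\sqrt T)$. Altogether,
\[
\Theta_1+\Theta_2=-\sqrt T\kappa\,v'\hy+O\big(\sqrt T\omega(\kappa|\hy|+\ell/T)+\epsilon_T\big).
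\]

\medskip\noindent\emph{Step 4: conclusion.} Insert this in (\ref{delta}), and bound $\delta$ by Lemma \ref{lB1} and (\ref{var}). We obtain the claimed bound for $|v'(n(h)+\kappa\hy)|$, outside an event of probability at most $2e^{-x_0}$. Let $v$ run through an orthonormal basis of the range of $\Pi$. The vector $\xi=n(h)+\kappa\hy$ lies in the range of $\hP$, so $|\xi|\le2|\Pi\xi|$ by Lemma \ref{lA2}(i). This completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{t32}}

Apply Lemma \ref{lB3} with $p_0=0$, $\lambda=\sqrt{\log N}$ and $x_0=(a+1)\log N$. Outside an event of probability at most $P(\G^c)+2K/N$, every mandate in the collection satisfies
\[
|(1+\kappa)\hy-y(p)|=|n(p)+\kappa\hy|\le C\omega(1+\kappa|\hy|+\ell/T).
\]
Now $\hV/\hV_0=(1+\kappa)^2|\hy|^2+p'\hS_up\ge\max\{1,\kappa^2|\hy|^2\}$. So the right side is at most $C\omega(1+\ell/T)(\hV/\hV_0)^{1/2}$. By Lemma \ref{lA2},
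\[
(p'B\Gamma B'p)^{1/2}=(1+O(\nu))|y(p)|,\qquad \|p\|_{\Sigma_u}=(1+O(\omega))\|p\|_{\hS_u}.
\]
The first relation gives (\ref{m1}). Both relations, with the triangle inequality in $\mathbb R^2$, give (\ref{m2}). \qed

\section{Proofs for the H-CLUB}

\subsection{Proof of Proposition \ref{p31}}

(i) Put $\beta=c\nu/\underline V^{1/2}$. Since $\underline V\le Cc^2$, we have $\beta\ge\nu/C$. Hence $a_T^2\beta\to0$ implies $a_T^4=o(T)$. On $\G$, Lemma \ref{lA2}(i) gives $|n(w)|\le C\nu\|w\|_1$. Therefore
\[
\hV_0^{1/2}\ge(1-C\omega)V^{1/2}-Cc\nu\ge\underline V^{1/2}/2 .
\]
It follows that $\|p\|_1\le2\beta/\nu$, $|n(p)|\le C\beta$ and $\ell/T\le2\beta$. Lemma \ref{lB3} with $p_0=0$ and $\lambda=1$ now gives $\kappa|\hy|\le O_p(\beta)+o_p(1)\kappa|\hy|$. Thus $\kappa|\hy|=O_p(\beta)$, and $\hr=O_p(\beta)$.

(ii) Each of the $2K$ given portfolios has bounded gross exposure. On $\G$ it therefore satisfies $\hy(w)=\pm r\hP Fe_j/\sqrt T+O(\nu)$. Since $|F'\hy|/\sqrt T\ge|\hy|/C$, one of them has $\hy'\hy(w)\le-|\hy|/C$. The first-order condition for $\hw$ gives $\hw'\hS w\ge\hV_0>0$, so
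\[
0\le p'\hS w=\hy'\hy(w)+p'\hS_uw\le-|\hy|/C+C/\sqrt N .
\]
Hence $|\hy|^2\le C/N$. As $\hk\le N$, we get $\hr\le C(1/T+N/T^2)$ and $\ell\le\sqrt N$. \qed

\subsection{Proof of Theorem \ref{t33}}

\begin{lem}\label{lC1}
Let $w$ be independent of the $z_{it}$ in a given sample, conditionally on all factors and states. Suppose $\|w\|_\Sigma=O_p(1)$. Then, for that sample,
\[
|n(w)|=O_p(T^{-1/2}),\qquad w'S_uw=|Ew|^2/T+o_p(T^{-1/2}).
\]
\end{lem}

\begin{proof}
Conditional second moments give $|Ew|=O_p(\sqrt T)$ and $|\Pi Ew|=O_p(1)$. By Lemma \ref{lA2}(i), $|\hP Ew|=O_p(1)$, which is the first claim. Next,
\[
\hE w=(I-\hP)Ew+(\Pi-\hP)FB'w .
\]
The first vector has squared norm $|Ew|^2-O_p(1)$. It suffices to show that the second is $o_p(1)$. For observed factors it is zero. For POET, $\E\|EB\|_F^2\le CNT$, so $\|XX'-FB'BF'\|=O_p(T\sqrt N+N)$. The $K$th eigenvalue of $FB'BF'$ is at least $NT/C$ on $\G$. Wedin's theorem for these two matrices gives $\|\hP-\Pi\|=O_p(N^{-1/2}+T^{-1})=o_p(T^{-1/2})$, as required.
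\end{proof}

Put $p^*=w^*/\sqrt{V^*}$ and $b_T=(\hr+\omega^2+T^{-1/2})^{1/2}$. Assumption \ref{a5} gives $a_Tb_T=o_p(1)$. Since $\kappa|\hy|^2\le\hr$ and $\kappa|\hy|\le\hr^{1/2}$, it also gives
\begin{equation}\label{negl}
\kappa|\hy|^2=o_p(1),\qquad \omega(\kappa|\hy|+\ell/T)=o_p(T^{-1/2}).
\end{equation}

\medskip\noindent\emph{Step 1: convergence of the portfolio.} Lemma \ref{lB3} with $p_0=0$ and $\lambda=1$ yields $|n(p)|\le\kappa|\hy|+O_p(T^{-1/2})$. Theorem \ref{t32} yields $\|p\|_\Sigma=1+O_p(b_T)$. Let $r=(V^*/\hV_0)^{1/2}$ and $h=p-rp^*$. Apply (\ref{mono}) to the pair $\Sigma,\hS$, and then use (\ref{bil}):
\[
\|h\|_\Sigma^2\le h'(\Sigma-\hS)p\le C\|h\|_\Sigma\big(|n(p)|+\omega\|p\|_\Sigma\big)+\big(|n(p)|+r|n(p^*)|\big)|\hy| .
\]
Here $\big|r-\|p\|_\Sigma\big|\le\|h\|_\Sigma$, and $|n(p^*)|=O_p(T^{-1/2})$ by Lemma \ref{lC1}. Thus $\|h\|_\Sigma^2\le O_p(b_T)\|h\|_\Sigma+O_p(b_T^2)$. Consequently,
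\begin{equation}\label{cons}
\|h\|_\Sigma+|r-1|+\|p-p^*\|_\Sigma=O_p(b_T)=o_p(1/a_T).
\end{equation}
Since $h=(\hw-w^*)/\hV_0^{1/2}$, this proves the first assertion.

\medskip\noindent\emph{Step 2: the expansion.} Apply Lemma \ref{lB3} with $p_0=p^*$ and $x_0=\sqrt\lambda$. Let $T\to\infty$ and then $\lambda\to\infty$. By (\ref{negl}) and (\ref{cons}), $|n(p-p^*)+\kappa\hy|=o_p(T^{-1/2})$. Equivalently,
\[
(1+\kappa)\hy=y(p)+n(p^*)+o_p(T^{-1/2}).
\]
It follows that
\[
\frac{\hV-V}{\hV_0}=(1+\kappa)^2|\hy|^2-|y(p)|^2+p'\Lambda p
=2y(p)'n(p^*)+p'\Lambda p+o_p(T^{-1/2}).
\]
Replacing $p$ by $p^*$ on the right costs $O_p(\omega b_T)=o_p(T^{-1/2})$. By (\ref{bil}), the result is $p^{*\prime}(\hS-\Sigma)p^*+o_p(T^{-1/2})$. This quantity is $O_p(\omega)$, and $\hV_0/V^*=1+O_p(b_T)$. We may therefore replace $\hV_0$ by $V^*$ in the denominator. \qed

\subsection{Proofs of Theorem \ref{t34} and Corollary \ref{c32}}

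Put $p^{(j)}=\hw^{(j)}/\sqrt{V^*}$ and $\beta=\max_j\|p^{(j)}-p^*\|_\Sigma$. Theorem \ref{t33}, applied to each half, gives $\beta=o_p(1/a_T)$. Hence
\[
p^{(j)\prime}(\hS_u-\Sigma_u)p^{(j)}=p^{*\prime}(\hS_u-\Sigma_u)p^*+o_p(T^{-1/2}).
\]
By Lemma \ref{lC1}, with the sum running over half $3-j$,
\[
p^{(j)\prime}(S_u^{(3-j)}-\Sigma_u)p^{(j)}=\frac2T\sum_tp^{(j)\prime}(u_tu_t'-\Sigma_u)p^{(j)}+o_p(T^{-1/2}).
\]
Consider the change in this average when $p^{(j)}$ is replaced by $p^*$. Condition on all factors, all states and half $j$. The summands are then independent. The conditional standard deviation of the change is $O_p(\beta/\sqrt T)$. Its conditional mean is $O_p(\nu\beta)$, by the last bound in Lemma \ref{lA1}(b) for half $3-j$. So the change is $o_p(T^{-1/2})$.

Averaging over $j$ and applying Lemma \ref{lC1} to $p^*$, we obtain
\begin{equation}\label{diff}
(\widetilde V-\hV)/V^*=p^{*\prime}(S_u-\hS_u)p^*+o_p(T^{-1/2}).
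\end{equation}
Let $Y_t^*=(p^{*\prime}R_t)^2$. Since $S-\hS=S_u-\hS_u$, Theorem \ref{t33} gives
\[
\frac{\widetilde V-V}{V^*}=\frac1T\sum_{t=1}^T(Y_t^*-1)+o_p(T^{-1/2}).
\]
We have $|B'p^*|+|p^*|\le C$. Thus the $Y_t^*$ form a row-wise stationary array with mean one, uniformly bounded moments of each order, and mixing coefficients at most $\alpha(h)$. By Davydov's covariance inequality, their autocovariances $\gamma^*(h)$ are uniformly summable. Along any subsequence on which $\sigma_T$ converges, the central limit theorem for strongly mixing arrays applies (Politis, Romano and Wolf 1997, Theorem A.1). Therefore $T^{-1/2}\sum_t(Y_t^*-1)/\sigma_T\to^d\mathcal N(0,1)$.

It remains to show that $\widehat\sigma/V^*-\sigma_T=o_p(1)$. Let $\widehat\gamma^*(h)$ be the sample autocovariances of $Y_t^*$. Davydov's inequality gives $\E|\widehat\gamma^*(h)-\gamma^*(h)|\le C\sqrt{L/T}$ for $h\le L$. Since $L\to\infty$ and $L^3=o(T)$, the estimator built from $Y_t^*$ is consistent for $\sigma_T^2$. Conditional fourth moments of the errors, together with $T^{-1}\sum_t|f_t|^4=O_p(1)$, give
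\[
\frac1T\sum_t(Y_t/V^*-Y_t^*)^2=O_p(\beta^2).
\]
By the Cauchy--Schwarz inequality, $\max_h|\widehat\gamma(h)/V^{*2}-\widehat\gamma^*(h)|=O_p(\beta)$. As $L\beta=o_p(1)$, Theorem \ref{t34} follows.

For the corollary, Lemmas \ref{lA2} and \ref{lC1} and Davydov's inequality show that the right side of (\ref{diff}) is $O_p(\omega|p^*|^2)+o_p(T^{-1/2})=o_p(T^{-1/2})$. So $\hV$ may replace $\widetilde V$. By (\ref{cons}), $|p|=o_p(1)$, and hence $|\hy|^2=1-o_p(1)$. Since $\hr=o_p(1)$, it follows that
\[
\sqrt T(\hV-\hV_0)/V^*=(2+o_p(1))\,\hk/\sqrt T .
\]
This gives both coverage statements. \qed

\section{Proofs for the Plug-in Risk}

Let $P_0=I-\one\one'/N$.

\subsection{Verification of Examples \ref{ex1} and \ref{ex2}}

The vector $Z=E'F/|F|$ is standard normal and independent of $F$.

In Example \ref{ex1}, $V\ge(b'\hw)^2\ge1$. Fix $M>0$. Let $w$ put equal weights on the indices $i\le N/\sqrt T$ with $-M-1\le Z_i\le-M$. The number of these indices, divided by $\sqrt T$, tends to infinity in probability. Hence $w'\hS_uw=o_p(T^{-1/2})$. Also $1\le b'w\le1+T^{-1/2}$, and
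\[
|\Pi Xw|=\big||F|\,b'w+Z'w\big|\le\sqrt T-M+O_p(1).
\]
By Lemma \ref{lA2}(i), $|\hP Xw|\le|\Pi Xw|+C$ on $\G$. Thus
\[
\hV_0\le w'\hS w\le1-\{2M-O_p(1)\}/\sqrt T+o_p(T^{-1/2}),
\]
where the $O_p(1)$ term does not depend on $M$. Since $M$ is arbitrary, the claim follows.

In Example \ref{ex2}, every feasible portfolio has $b'w=1$, so $V\ge1$. The fitted loadings are $\widehat b=\one+Z/|F|$. The feasible portfolio
\[
w=\frac{\one}{N}-\frac{\one'\widehat b}{N}\,\frac{|F|\,P_0Z}{|P_0Z|^2}
\]
has $\widehat b'w=0$ and $|w|^2=O_p(T/N)$. Hence $\hV_0\le w'\hS_uw=O_p(T/N)$. \qed

\subsection{Proof of Theorem \ref{t31}}

Give $b$ the prior $\mathcal N(\one,I/T)$. It lies in $[1/2,3/2]^N$ with probability tending to one. Let $\bar b$ be its posterior mean. The vector
\[
e=(T+|F|^2)^{1/2}(b-\bar b)
\]
is standard normal and independent of the data. Let $e^\dagger$ be another standard normal vector, independent of $b$ and the data. Define the fully invested portfolio $w(e)=\one/N+P_0e$. The pairs $(\tS,e)$ and $(\tS,e^\dagger)$ have the same law. Let $\pi_T$ be the probability that $w(e)'\tS w(e)\le N\sqrt{N/T}$.

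Suppose $\pi_T\ge1/2$. Take the polyhedron $\{w:\one'w=1,\ b'w\ge N/(2\sqrt T)\}$. Every portfolio in it has true variance at least $N^2/(4T)$. Since $|P_0\bar b|=O_p(\sqrt{N/T})$,
\[
b'w(e)=\frac{\one'b}N+\bar b'P_0e+\frac{|P_0e|^2}{(T+|F|^2)^{1/2}}=(1+o_p(1))\frac N{\sqrt{2T}} .
\]
So $w(e)$ is feasible with probability tending to one. With probability at least $1/2-o(1)$, the minimized plug-in variance is therefore at most $N\sqrt{N/T}$. The true variance is then at least $\frac14\sqrt{N/T}$ times as large.

Suppose $\pi_T<1/2$. Take the polyhedron consisting of the single point $w(e^\dagger)$. Its true variance is $N(1+o_p(1))$, while its plug-in variance exceeds $N\sqrt{N/T}$ with probability at least $1/2$.

In both cases the stated probability bound holds on average over $(b,e^\dagger)$. It therefore holds for some fixed value of $(b,e^\dagger)$ with $b\in[1/2,3/2]^N$, and this value determines the polyhedron. \qed

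\end{document}
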